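\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pin}{p_{\mathrm{init}}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\kl}{\operatorname{kl}}

\title{Exact Graph Recovery from Epidemic Cascades:\\ Maximum Likelihood without Thresholding,\\ and the Sharp Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many independent cascade epidemics must be observed in order to find the $d$ parents of a node among $D$ candidates. Netrapalli and Sanghavi proved that thresholded maximum likelihood (ML) finds them from $O(d^2\Lambda/(\alpha^9\pin\pmin^4))$ cascades. Here $\pin$ is the seeding probability, $\pmin$ the weakest edge, $\alpha$ a correlation decay coefficient, and $\Lambda\asymp\log(D/\delta)$ for error probability $\delta$.

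We show that the same ML estimator needs only $O\big((\Lambda/\alpha+\sqrt{d\Lambda/\alpha})/(\pin\pmin)\big)$ cascades when $d\ge2$, and that it needs no threshold: its support is exactly the parent set. This follows from a theorem that allows arbitrary graphs and seed distributions, and has no eigenvalue or incoherence assumption. For this estimator the factor $1/\alpha$ is necessary.

We also determine the minimax number of cascades, up to a universal constant, whenever $d\pin\le1/2$. It is attained on every graph by a second concave program, which has no input parameters. As $d\pin\to0$ with $d\pmin\le1$, recovery of an entire $n$-node graph has a sharp threshold at $\log(nd)/(\pin\pmin)$ cascades, and this program reaches it.
\end{abstract}

\section{Introduction}

When a disease, a rumor or a failure spreads through a network, it is often possible to record when each node was affected, but not who affected it. Recovering the network from such records is a basic inverse problem. Since every sample is a whole epidemic, the main cost is the number of samples.

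{\bf The known guarantee:} The natural estimator is maximum likelihood (ML), which for independent cascades splits into one concave program per node. Netrapalli and Sanghavi \cite{NS} gave its first sample complexity bound. Suppose that nodes are seeded independently with probability $\pin$, and that the edge probabilities entering any node sum to less than $1-\alpha$. Consider a node with $d$ parents among $D$ candidates, where $d\pin<1/2$. Theorem 1 of \cite{NS} states that, with probability $1-\delta$, ML followed by thresholding at level $\eta$ returns no false parent and all parents stronger than $\frac8\alpha(e^{2\eta}-1)$, provided the number of cascades satisfies
\begin{equation}\label{eq:NS}
m~>~\frac{c\,d^2}{\pin\,\alpha^7\eta^2\pmin^2}\,\log\frac D\delta .
\end{equation}
To get every parent from this statement one takes $\eta$ of order $\alpha\pmin$. The bound then becomes $d^2\log(D/\delta)/(\alpha^9\pin\pmin^4)$. The hypotheses force $\pmin<1/d$, so this is at least of order $d^6\log(D/\delta)/\pin$, whereas the lower bound in \cite{NS} is linear in $d$.

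This leaves two questions. How many cascades does ML really need? And how many does the best estimator need?

\subsection{Summary of Our Results}

Let $\Lambda:=\log(12D^2/\delta)$.

{\bf (a) Maximum likelihood:} Our main result, Theorem \ref{thm:ML}, concerns the optimizer studied in \cite{NS}, with no modification. Under the hypotheses above, and for $d\ge2$, it shows that
\begin{equation}\label{eq:intro}
m~\ge~\frac{C}{\pin\,\pmin}\left(\frac\Lambda\alpha+\sqrt{\frac{d\Lambda}{\alpha}}\right)
\end{equation}
cascades suffice. The optimizer is exactly zero at every non-parent, so the thresholding step can be dropped. The theorem itself assumes neither correlation decay nor independent seeds.

{\bf (b) First-step algorithm:} We give a second concave program, which looks only at the seeds of those cascades in which the node is infected at time $1$. For independent seeds with $d\pin\le1/2$, it succeeds on every graph (Theorem \ref{thm:first}) with
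\begin{equation}\label{eq:rate}
O\left(\frac1{\pin\,\pmin}\left(\log\frac d\delta+\frac{\log D}{\log(1/(d\pin))}\right)\right)
\end{equation}
cascades.

{\bf (c) Lower bounds:} No estimator improves on (\ref{eq:rate}) by more than a constant factor (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}). For recovery of the entire graph the upper and lower bounds agree in the leading constant as $d\pin\to0$ (Corollary \ref{cor:sharp}). Finally, the factor $1/\alpha$ in (\ref{eq:intro}) is necessary for ML (Theorem \ref{thm:MLlower}).

\subsection{Related Work}

\noindent{\bf Learning graphs from cascades:} The closest work is \cite{NS}. We use its parametrization of the likelihood and two ideas from its proof: the expected gradient is negative at non-parents, and infections with a single possible cause bound a parent's estimate from below. Later work includes the following.\\
{\em (a) Penalized likelihood:} Pouget-Abadie and Horel \cite{PH} analyze thresholded $\ell_1$-penalized ML. They recover the parents from $O(d\log n/(\gamma^2\pmin^3))$ observed time steps, assuming that the Hessian has restricted eigenvalue $\gamma$. Daneshmand et al.\ \cite{DGSS} obtain $O(d^3\log n)$ cascades in a continuous-time model, under an incoherence condition.\\
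{\em (b) Other estimators:} Zhang, Chen, Sun and Zhang \cite{ZCSZ} avoid correlation decay by using only the first step of each cascade, an idea we follow in Section \ref{sec:first}. In our setting their bound is $O(\log(n/\delta)/(\pin^3\pmin^2))$, and they leave dependent seeds as future work. Li, Shen and Chen \cite{LSC} obtain $O(\log n)$ cascades from minimal hitting sets. Our second algorithm can be viewed as a concave relaxation of a hitting set problem.\\
{\em (c) Lower bounds:} Park and Honorio \cite{ParkH} prove an $\Omega(d\log n)$ bound for a two-layer model, and propose sharp phase transitions as a further problem.

\noindent{\bf Group testing:} With equal edge probabilities, the first step of a cascade is a Bernoulli group test with dilution noise \cite{AS,AGB}. Those papers treat one common noise level and a design chosen by the experimenter. Our use of Fano's inequality is the standard one in that area.

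\noindent{\bf Sparse estimation:} For least squares it is known that sign constraints can replace a sparsity penalty \cite{Mei,SH}. Both of our upper bounds use the primal--dual witness scheme \cite{Wai}, which was applied to cascades in \cite{DGSS}. The proof of Theorem \ref{thm:ML} also uses the classical one-step Newton approximation to the ML estimator \cite{vdV}.

\section{System Model}\label{sec:model}

{\bf Independent cascades \cite{KKT}:} The network is a directed graph on $n$ nodes, and each edge $(j,i)$ has a probability $p_{ji}>0$. A random set of {\em seeds} is infected at time $0$. A node $j$ infected at time $t$ is {\em active} at that time only. It tosses an independent coin for each uninfected child $i$, and with probability $p_{ji}$ infects it at time $t+1$. No node is infected twice.

The seed set may have any distribution that is independent of the coins. We speak of {\em independent seeding} when each node is a seed independently with probability $\pin$.

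{\bf Observations and side information:} Let $T_j$ be the infection time of node $j$, with $T_j=\infty$ if $j$ is never infected. We observe these times, written $t_j^u$, in $m$ independent cascades $u=1,\dots,m$.

Fix a node $i$, and let $\V$ be its set of parents. We are given a set of candidates $\mS\supseteq\V$ with $i\notin\mS$; it may consist of all the other nodes. The goal is to find $\V$. Write $d=|\V|$, $D=|\mS|$, $p_j=p_{ji}$ and $\pmin=\min_{j\in\V}p_j$. Logarithms are natural.

{\bf Isolated activations:} For $j\in\mS$ define
\[
\mu_j:=\Prob[T_j<T_i],\qquad
q_j:=\Prob\big[T_j<T_i,\ \text{and } T_l\ne T_j\text{ for all }l\in\V\setminus\{j\}\big].
\]
Thus $\mu_j$ is the probability that a cascade tests the possible edge $(j,i)$, and $q_j$ is the probability that it does so while no other parent is active. Our analysis of ML sees the rest of the network, and the seed distribution, only through
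\[
q:=\min_{j\in\mS}q_j\qquad\text{and}\qquad \kappa:=\max_{j\in\mS}\frac{\mu_j}{q_j}\ \ge1 .
\]

{\bf Correlation decay:} As in \cite{NS}, the network has correlation decay with coefficient $\alpha>0$ if $\sum_jp_{jl}<1-\alpha$ for every node $l$. This is one of several ways to control $\kappa$.

\begin{lemma}\label{lem:kappa}
Let $d\ge1$.
\begin{itemize}
\item[(a)] If the network has correlation decay $\alpha$ and every node is a seed with probability at most $\pin$, then $\mu_j\le\Prob[T_j<\infty]\le\pin/\alpha$.
\item[(b)] We have $q\ge\pin/4$ in each of the following cases: independent seeding with $d\pin\le1/2$; a single uniformly random seed, with $\pin=1/n$; any distribution in which each node is seeded with probability $\pin$ and each pair with probability at most $\pin^2$, where $(d+1)\pin\le3/4$.
\item[(c)] Suppose seeding is independent with $0<\pin\le1/2$, all in-degrees are at most $\bar d$, and all edge probabilities are at most $p_{\max}<1$. Then $\kappa\le\min\{1/2,(1-p_{\max})^{\bar d}\}^{-d}$.
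\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:kappa}.

\section{Maximum Likelihood}

Set $\theta_j^*:=-\log(1-p_j)$ for $j\in\V$, and $\theta_j^*:=0$ for the other candidates. A {\em round} is a pair $r=(u,t)$ with $0\le t<\min\{t_i^u,n\}$. Let $x_r\in\{0,1\}^{\mS}$ indicate the candidates that are active at time $t$ of cascade $u$, and let $y_r:=\mathbf 1\{t_i^u=t+1\}$. Given the history up to round $r$, the variable $y_r$ is Bernoulli with mean $1-e^{-\theta^*\cdot x_r}$.

By \cite[Proposition 1]{NS}, the part of the log-likelihood that involves the edges into $i$ is the concave function
\[
\mL(\theta)~=~\sum_{r:\,y_r=1}\log\big(1-e^{-\theta\cdot x_r}\big)-\sum_{r:\,y_r=0}\theta\cdot x_r .
\]
Algorithm \ref{alg:ML} is the algorithm of \cite{NS} without its thresholding step.

\begin{algorithm}[h]
\caption{Unthresholded ML for node $i$}\label{alg:ML}
\begin{algorithmic}[1]
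\STATE Compute $\widehat\theta\in\arg\max_{\theta\ge0}\mL(\theta)$.
\STATE Return $\widehat\V:=\{j\in\mS:\widehat\theta_j>0\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ML}
Consider any network and any seed distribution, and a node $i$ with $d\ge1$ parents. For $\delta\in(0,1)$ let
\[
w:=\min_{j\in\V}p_j(1-p_j),\qquad \sigma:=1+\min\Big\{\sum_{j\in\V}p_j,\ \log\kappa\Big\},\qquad \Lambda:=\log\frac{12D^2}\delta .
\]
Suppose that $q,w>0$ and
\begin{equation}\label{eq:main}
m~\ge~\frac{C}{q\,w}\Big(\kappa\Lambda+\sigma\sqrt{\kappa d\Lambda}\Big),
\end{equation}
where $C$ is a universal constant. Then, with probability at least $1-\delta$, the maximizer $\widehat\theta$ exists, is unique, and satisfies\\
{\em (a)} $\widehat\theta_k=0$ for every $k\in\mS\setminus\V$, and\\
{\em (b)} $|\widehat\theta_j-\theta_j^*|\le p_j/4$ for every $j\in\V$.\\
In particular, $\widehat\V=\V$.
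\end{theorem}

The proof is in Appendix \ref{app:ML}. In the setting of \cite{NS} it gives the following.

\begin{corollary}\label{cor:decay}
Assume correlation decay $\alpha$, and any of the seed distributions in Lemma \ref{lem:kappa}(b). The conclusions of Theorem \ref{thm:ML} hold if, for a universal constant $C$,
\[
m~\ge~\frac{C}{\pin\,w}\left(\frac\Lambda\alpha+\sqrt{\frac{d\Lambda}\alpha}\right).
\]
Here $w\ge\pmin/2$, unless $i$ has a single parent and its strength exceeds $1/2$. In that case $w\ge\alpha/2$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:kappa} gives $q\ge\pin/4$ and $\kappa\le4/\alpha$, and correlation decay gives $\sigma\le2$. If $d\ge2$ or $\pmin\le1/2$, then every $p_j$ lies in $[\pmin,1-\pmin]$. Otherwise the only $p_j$ lies in $[1/2,1-\alpha]$.
\end{proof}

\noindent{\bf Remarks:}

{\em (a)} Since $\theta^*_j\ge p_j$, thresholding $\widehat\theta$ at any $\eta>0$ returns no false parent and all parents with $p_j\ge4\eta/3$. So both conclusions of \cite[Theorem 1]{NS} hold for all $\eta$ at once, with a sample size that does not involve $\eta$.

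{\em (b)} For fixed $\alpha$ and edges of strength about $1/d$, the requirement on $m\pin$ for exact recovery drops from $d^6\Lambda$ to $d\Lambda+d^{3/2}\sqrt\Lambda$. By Theorem \ref{thm:lower}, this is optimal among all estimators when $d=O(\Lambda)$ and $\delta\le1/D$. That range includes recovery of an entire graph with in-degrees $O(\log n)$.

{\em (c)} The authors of \cite{NS} expected ML to remain efficient without correlation decay, and left this open. For independent seeding with $d\pin\le1/2$, every graph has $\kappa\le4/\pin$. Hence $O((\Lambda+\sigma\sqrt\Lambda)/(\pin^2w))$ cascades always suffice.

{\em (d)} In the setting of Lemma \ref{lem:kappa}(c), ML succeeds once $m\min_j\mu_j\ge C'\Lambda$, where $C'$ depends only on $\bar d$, $\pmin$ and $p_{\max}$. In words, each candidate must be infected before $i$ about $\Lambda$ times. This holds however small $\pin$ is, and also for supercritical epidemics. An estimator restricted to the first step cannot do this, since it needs about $1/\pin$ cascades to see a given parent seeded even once.

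\section{First-Step Algorithm}\label{sec:first}

The later steps of a cascade can be very informative, as Remark (d) shows. They can also mislead ML, because a non-parent may be active together with a parent most of the time. For the best worst-case guarantee we discard them, and we also discard every cascade in which $i$ is not infected at time $1$.

Let $\U_1:=\{u:t_i^u=1\}$, and let $x_u\in\{0,1\}^{\mS}$ indicate the candidates that are seeds of cascade $u$. Each cascade in $\U_1$ has a parent among its seeds. Algorithm \ref{alg:first} looks for nonnegative weights of small total mass that cover all these seed sets. Its objective has the form of the Poisson likelihood used in emission tomography \cite{SV}.

\begin{algorithm}[h]
\caption{First-step algorithm for node $i$}\label{alg:first}
\begin{algorithmic}[1]
\STATE Compute a maximizer $\widehat v$, over $v\ge0$, of
\[
\Phi(v):=\sum_{u\in\U_1}\log(v\cdot x_u)-\sum_{j\in\mS}v_j .
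\]
\STATE Return $\widehat\V:=\{j\in\mS:\widehat v_j>0\}$.
\end{algorithmic}
\end{algorithm}

The algorithm is not told $d$, $\pin$ or $\pmin$. In this section and the next, $d\ge1$ is only an upper bound on $|\V|$.

\begin{theorem}\label{thm:first}
Consider any network with independent seeding. Suppose that $i$ has at most $d$ parents, each of strength at least $p$, and that $\nu:=d\pin<1$. For $\delta\in(0,1)$ let
\[
A:=\log\frac{2d}\delta,\qquad B:=\frac{\log(2D/\delta)}{\log(1/\nu)-1+\nu}.
\]
If
\[
m~\ge~\frac{(\sqrt A+\sqrt B)^2}{(1-\nu)\,\pin\,p},
\]
then with probability at least $1-\delta$ every maximizer of $\Phi$ has support exactly $\V$.
\end{theorem}

The proof is in Appendix \ref{app:first}.

\section{Lower Bounds}

Seeding is independent throughout this section. We first give bounds that apply to every estimator, and then one that is specific to ML.

{\bf All estimators:} For $1\le d\le D$, consider all networks in which $i$ has $D$ candidates and at most $d$ parents, each of strength at least $p$. Let $m^*$ be the least $m$ for which some estimator finds $\V$ with probability at least $1-\delta$ on each of them.

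The first obstacle to recovery is an edge that never transmits.

\begin{lemma}\label{lem:silent}
Let $F$ be a set of possible edges, all leading from a set of sources to a disjoint set of sinks. Form a network by keeping each edge of $F$ independently with probability $1/2$, with strength $p$. Let $n_j$ be the number of cascades in which $j$ is a seed. Then any estimator finds the kept edges with probability at most
\[
\E\prod_{(j,l)\in F}\Big(1-\tfrac12(1-p)^{n_j}\Big).
\]
\end{lemma}
\begin{proof}
Toss a coin for every edge in every cascade. Say that a kept edge {\em fires} in a cascade if its source is a seed and its coin succeeds. Give the estimator all seeds and all firings; these determine the infection times. Conditionally on the seeds, different edges are independent. An edge $(j,l)$ is absent with probability $\frac12$, and is kept but never fires with probability $\frac12(1-p)^{n_j}\le\frac12$. The most probable network is therefore the set of edges that fired, and it is correct with the stated probability.
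\end{proof}

\begin{theorem}\label{thm:lower}
If $\nu=d\pin\le1/2$ and $\delta\le1/2$, then
\[
m^*~\ge~\max\left\{\frac{\log(d/(4\delta))}{-\log(1-\pin p)},\ \ \frac{(1-\delta)\log(D/d)-\log2}{\pin\,p\,(\log(1/\nu)+2)}\right\}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:silent} with $d$ sources and the single sink $i$. The $n_j$ are independent, and $\E(1-p)^{n_j}=(1-\pin p)^m=:a$. So $1-\delta\le(1-a/2)^d\le e^{-da/2}$. This gives $a\le4\delta/d$, which is the first bound.

For the second, let $\V$ be a uniformly random $d$-subset of $\mS$ with all strengths equal to $p$, and let there be no other edges. A cascade consists of its seeds, which are independent of $\V$, and the bit $\mathbf 1\{T_i=1\}$. If $i$ is not a seed, this bit has mean $\pi_K=1-(1-p)^K\le Kp$, where $K\sim\mathrm{Bin}(d,\pin)$ counts the seeded parents. Write $\kl$ for the relative entropy of two Bernoulli laws. Comparing with the law in which this bit has mean $\nu p$, we see that the mutual information between $\V$ and the data is at most
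\[
m\,\E\kl(\pi_K\|\nu p)\le m\Big(p\,\E\Big[K\log\frac K\nu\Big]-\log(1-\nu p)\Big)\le m\nu p\Big(\log\frac1\nu+2\Big).
\]
The last step uses $\E[K\log K]\le\E[K(K-1)]\le\nu^2$ and $-\log(1-\nu p)\le\frac32\nu p$. By Fano's inequality, the mutual information is at least $(1-\delta)d\log(D/d)-\log2$. Dividing by $d$ gives the second bound.
\end{proof}

The networks in this proof have correlation decay $\alpha$ whenever $dp<1-\alpha$. So the bound also applies under the hypotheses of \cite{NS}.

\begin{corollary}\label{cor:minimax}
Let $A_0:=\log(d/\delta)$ and $B_0:=\log D/\log(1/\nu)$. For all $\nu\le1/2$ and $\delta\le1/8$,
\[
m^*~\asymp~\frac{A_0+B_0}{\pin\,p}
\]
with universal constants. The ratio of the two sides tends to $1$ if $\nu\to0$, $\delta\to0$, and $B_0/A_0$ tends to $0$ or to $\infty$. Algorithm \ref{alg:first} attains both statements.
\end{corollary}
\begin{proof}
For $\nu\le1/2$ we have $\log(1/\nu)-1+\nu\ge\frac14\log(1/\nu)$. Hence $A+B=O(A_0+B_0)$ in Theorem \ref{thm:first}. The first bound of Theorem \ref{thm:lower} gives $m^*\pin p\ge cA_0$, and the second gives $m^*\pin p\ge cB_0-O(A_0)$, for a universal $c>0$. This proves the first claim.

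As $\nu,\delta\to0$ we have $A=(1+o(1))A_0$ and $B=(1+o(1))B_0+o(A_0)$. The two lower bounds on $m^*\pin p$ become $(1-o(1))A_0$ and $(1-o(1))B_0-o(A_0)$. This proves the second claim.
\end{proof}

\begin{corollary}\label{cor:sharp}
Consider all $n$-node networks with in-degrees at most $d$ and edge probabilities at least $p$, with no side information. Let $n\to\infty$ with $d\le n/2$, $dp\le1$ and $d\pin\to0$. Put
\[
m_0:=\frac{\log(nd)}{\pin\,p},
\]
and fix $\epsilon\in(0,1)$. If $m\ge(1+\epsilon)m_0$, then Algorithm \ref{alg:first}, run at every node, recovers the entire graph with worst-case probability tending to $1$. If $m\le(1-\epsilon)m_0$, then the worst-case success probability of every estimator tends to $0$.
\end{corollary}
\begin{proof}
Take $\delta=1/(n\log n)$ in Theorem \ref{thm:first}. Then $A=(1+o(1))\log(nd)$ and $B=o(\log n)$, and a union bound over the nodes gives the first claim.

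For the second, apply Lemma \ref{lem:silent} to a $d$-regular bipartite $F$ with $\lfloor n/2\rfloor$ nodes on each side. Let $Y=(1-p)^{n_1}$, where $n_1\sim\mathrm{Bin}(m,\pin)$. The success probability is at most
\[
\big(\E(1-Y/2)^d\big)^{\lfloor n/2\rfloor}\le\exp\Big(-\tfrac14\lfloor n/2\rfloor\,\E\min\{1,dY\}\Big).
\]
It remains to show that $n\,\E\min\{1,dY\}\to\infty$. Passing to subsequences, we may assume that $d$ is bounded or that $d\to\infty$. In the first case, use $\E Y=(1-\pin p)^m\ge n^{-1+\epsilon-o(1)}$. In the second case $p\to0$. By Markov's inequality, $n_1\le(1+\epsilon)m\pin$ with probability at least $\epsilon/(1+\epsilon)$. On that event $Y\ge(nd)^{-1+\epsilon^2-o(1)}$, and so $n\min\{1,dY\}\to\infty$.
\end{proof}

{\bf Maximum likelihood:} The minimax rate does not involve $\alpha$. The sample complexity of ML does, even for one parent and two candidates.

\begin{theorem}\label{thm:MLlower}
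There are universal constants $\alpha_0,C>0$ with the following property. Let $0<\pin\le\alpha\le\alpha_0$ and $0<p\le1/4$. There is a network with correlation decay $\alpha$, $\V=\{j\}$, $\mS=\{j,k\}$ and $p_j=p$, such that for all sufficiently large $m$
\[
\Prob\big[\widehat\theta_k>\alpha p\big]~\ge~\exp(-C\alpha\,\pin\,p\,m).
\]
\end{theorem}

The proof is in Appendix \ref{app:MLlower}. So, as $\delta\to0$, any guarantee for Algorithm \ref{alg:ML} must require $\Omega(\log(1/\delta)/(\alpha\pin\pmin))$ cascades, which matches Corollary \ref{cor:decay}. The same is true of ML with any threshold $\eta\le\alpha\pmin$. This covers all the thresholds prescribed for exact recovery in \cite{NS}. Taking $\alpha=\pin$ shows that the factor $\pin^{-2}$ in Remark (c) is also necessary.

\section{Summary and Discussion}

We have shown that plain ML finds the exact parent set from far fewer cascades than was known, and we have determined what the best estimator can do in the worst case. Three questions remain open.

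{\bf Large degrees:} The term $\sqrt{d\Lambda/\alpha}$ in Corollary \ref{cor:decay} dominates when $d>\Lambda/\alpha$. It is absent for Algorithm \ref{alg:first}, and we do not know whether ML needs it.

{\bf Tuned thresholds:} Theorem \ref{thm:MLlower} does not exclude a milder dependence on $\alpha$ for ML with a well chosen threshold larger than $\alpha\pmin$.

{\bf Leading constants:} When $A_0\asymp B_0$, or when $d\pin$ does not tend to zero, we have found $m^*$ only up to a constant factor.

\appendix

\section{Isolated Activations}\label{app:kappa}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
(a) If $j$ is infected, then some simple path from a seed to $j$ has successful coins on all its edges. By induction on $s$, the products of edge probabilities along the walks of length $s$ ending at $j$ sum to at most $(1-\alpha)^s$. A union bound gives $\Prob[T_j<\infty]\le\pin\sum_{s\ge0}(1-\alpha)^s=\pin/\alpha$.

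(b) The number $q_j$ is at least the probability that $j$ is the only seed in $\V\cup\{i,j\}$. In the three cases this is at least $\pin(1-\pin)(1-d\pin)$, $\pin$, and $\pin-(d+1)\pin^2$ respectively.

(c) Let $\beta=\min\{1/2,(1-p_{\max})^{\bar d}\}$. Given the history before time $t$, the events $\{T_l=t\}$ are independent across nodes $l$, and each fails with probability at least $\beta$. The event $\{T_j=t<T_i\}$ depends only on that history and on these events for $l=j$ and $l=i$. Conditionally on it, no other parent is active at time $t$ with probability at least $\beta^d$. Summing over $t$ gives $q_j\ge\beta^d\mu_j$.
\end{proof}

\section{Maximum Likelihood}\label{app:ML}

\subsection{Proof of Theorem \ref{thm:ML}}

{\bf Idea:} We maximize $\mL$ over the true parents only, and show that the gradient at that point is negative at every non-parent. Bounding the estimation error in a Euclidean norm alone would cost a factor $d$. Instead, we split the error into a part that is linear in the score and a smaller remainder. The linear part can be controlled one direction at a time, at no cost in $d$. Only the remainder is bounded in norm.

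\noindent{\bf Roadmap:}

{\bf (a)} Lemma \ref{lem:hess} shows that the Hessian is close to the Fisher information throughout a box around $\theta^*$.

{\bf (b)} Lemma \ref{lem:score} controls the Newton step $\xi$, using the fact that likelihood ratios have mean one.

{\bf (c)} Lemma \ref{lem:witness} locates the restricted maximizer near $\theta^*+\xi$, and checks the sign of the gradient there.

\medskip
\noindent{\bf Notation:} Put
\[
N:=mqw,\qquad \epsilon_0:=\sqrt{\Lambda/N},\qquad R:=\sqrt{d+\Lambda}.
\]
Since $\sigma\le1+\log\kappa\le2\sqrt\kappa$, condition (\ref{eq:main}) implies
\begin{equation}\label{eq:small}
\sigma\epsilon_0\le2\sqrt{\frac{\kappa\Lambda}N}\le\frac2{\sqrt C},\qquad\quad
\sigma\epsilon_0R\sqrt{\frac\kappa N}\le\frac{\sigma\sqrt{\kappa d\Lambda}+2\kappa\Lambda}{N}\le\frac2C .
\end{equation}
The constant $C$ is chosen last. The letter $c$ denotes universal constants that do not depend on $C$ and may change from line to line.

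Fix a non-parent $k\in\mS\setminus\V$. Until the last step of the proof, all vectors are restricted to the coordinates $J:=\V\cup\{k\}$. (If $\mS=\V$, take $J=\V$ and omit everything that refers to $k$.) For a round $r$ let
\[
\lambda_r:=\theta^*\cdot x_r,\qquad P_r:=\sum_{j\in\V}p_jx_{rj}.
\]
Call $r$ {\em exposed} if some parent is active in it. An exposed round has $w\le P_r\le\lambda_r$, and any other round has $y_r=0$.

Let $n_j\sim\mathrm{Bin}(m,\mu_j)$ count the rounds in which $j$ is active. Let $z_k\sim\mathrm{Bin}(m,q_k)$ count the non-exposed rounds in which $k$ is active. If $\theta^*+\Delta\ge0$ is supported on $J$, then
\begin{equation}\label{eq:split}
\mL(\theta^*+\Delta)=f(\Delta)-z_k\Delta_k,
\end{equation}
where
\[
f(\Delta):=\sum_{r\text{ exposed}}\Big[y_r\log\big(1-e^{-\lambda_r-\Delta\cdot x_r}\big)-(1-y_r)(\lambda_r+\Delta\cdot x_r)\Big].
\]
Define the box
\[
\B(\epsilon):=\{\Delta\in\mathbb R^J:\ |\Delta_j|\le\epsilon p_j\text{ for }j\in\V,\ \ |\Delta_k|\le\epsilon w\}.
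\]
For exposed $r$,
\begin{equation}\label{eq:box}
\Delta\in\B(\epsilon)\quad\Longrightarrow\quad|\Delta\cdot x_r|\le2\epsilon P_r\le2\epsilon\lambda_r .
\end{equation}
So $f$ is smooth on $\B(1/4)$, including at points with $\Delta_k<0$. Let $g:=\nabla f(0)$ and
\[
\hH(\Delta):=-\nabla^2f(\Delta)=\sum_{r\text{ exposed}}y_r\,\psi(\lambda_r+\Delta\cdot x_r)\,x_rx_r^\top,\qquad
\psi(s):=\frac{e^s}{(e^s-1)^2}=\frac1{4\sinh^2(s/2)} .
\]
Conditioning on the history before each $y_r$ gives
\[
M:=\E\hH(0)=\E\sum_{r\text{ exposed}}\frac{x_rx_r^\top}{e^{\lambda_r}-1}.
\]
Let $H$ be the $\V\times\V$ block of $M$. Keeping only the rounds with exactly one active parent gives the first bound below, and $e^{\lambda_r}-1\ge w$ gives the second:
\begin{equation}\label{eq:H}
H\succeq\operatorname{diag}\Big(mq_j\frac{1-p_j}{p_j}\Big)\succeq\operatorname{diag}\Big(\frac N{p_j^2}\Big),\qquad M_{kk}\le\tau^2:=\frac{m\mu_k}w .
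\end{equation}
We use the deterministic Euclidean norm
\[
\|a\|^2:=a_\V^\top Ha_\V+\tau^2a_k^2 .
\]
Since $M\succeq0$ and $\tau^2\ge N/w^2$, it follows from (\ref{eq:H}) that every $a\in\mathbb R^J$ satisfies
\begin{equation}\label{eq:norm}
a^\top Ma\le2\|a\|^2\qquad\text{and}\qquad a\in\B\big(\|a\|/\sqrt N\big).
\end{equation}

\begin{lemma}\label{lem:hess}
There are a universal constant $C_1\ge2$, not depending on $C$, and an event $\mE$ of probability at least $1-(3d+4)e^{-\Lambda}$, with the following property. Put $\epsilon_1:=1/(2C_1\sigma)$. On $\mE$ we have $z_k\ge mq_k/2$, and
\begin{equation}\label{eq:hess}
\big|a^\top(\hH(\Delta)-M)\,b\big|\le C_1\sigma\epsilon\,\|a\|\,\|b\|
\end{equation}
for all $\epsilon\in[\epsilon_0,\epsilon_1]$, all $\Delta\in\B(\epsilon)$, and all $a,b\in\mathbb R^J$.
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tro}. If $X_u$ are independent centered symmetric $s\times s$ matrices with $\|X_u\|_{\rm op}\le b_0$ and $\|\sum_u\E X_u^2\|_{\rm op}\le v_0$, then
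\[
\Prob\Big[\Big\|\sum_uX_u\Big\|_{\rm op}\ge t\Big]\le2s\exp\Big(-\frac{t^2}{2v_0+2b_0t/3}\Big).
\]
Write $\hH(0)=\sum_uZ_u$, where $Z_u$ is the contribution of cascade $u$. A cascade has at most one round with $y_r=1$. By (\ref{eq:box}), (\ref{eq:norm}) and $s^2\psi(s)\le1$, we have $0\le a^\top Z_ua\le4\|a\|^2/N$. In a basis that is orthonormal for $\|\cdot\|$, we therefore have $\sum_u\E Z_u^2\preceq(4/N)M\preceq(8/N)I$. So the inequality applies to $X_u=Z_u-\E Z_u$ with $b_0=4/N$ and $v_0=8/N$. Taking $t=5\epsilon_0\le1$, we get
\begin{equation}\label{eq:H0}
|a^\top(\hH(0)-M)a|\le5\epsilon_0\|a\|^2\qquad\text{for all }a,
\end{equation}
except with probability $2(d+1)e^{-\Lambda}$.

Let $\mE$ be the event that (\ref{eq:H0}) holds, that $n_j\le2m\mu_j$ for all $j\in J$, and that $z_k\ge mq_k/2$. By Chernoff's bounds, each of these $d+2$ counting conditions fails with probability at most $e^{-mq/8}\le e^{-\Lambda}$. This gives the stated probability.

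Now assume $\mE$, and let $\Delta\in\B(\epsilon)$ with $\epsilon\le1/(4\sigma)$. We have $|(\log\psi)'(s)|=\coth(s/2)\le1+2/s$. By (\ref{eq:box}), the shift $\Delta\cdot x_r$ changes $\log\psi(\lambda_r)$ by at most $2\epsilon P_r(1+4/\lambda_r)\le2\epsilon(P_r+4)$. Hence
\[
\omega_r:=|\psi(\lambda_r+\Delta\cdot x_r)-\psi(\lambda_r)|\le2\epsilon(P_r+4)\,e^{2\epsilon(P_r+4)}\,\psi(\lambda_r).
\]
We bound $\sum_ry_r\omega_r(a\cdot x_r)^2$ in two parts.

{\em Rounds with $P_r\le4\sigma$.} Here $2\epsilon(P_r+4)\le16\sigma\epsilon\le4$, so $\omega_r\le c\sigma\epsilon\,\psi(\lambda_r)$. By (\ref{eq:norm}) and (\ref{eq:H0}), these rounds contribute at most $c\sigma\epsilon\,a^\top\hH(0)a\le3c\sigma\epsilon\|a\|^2$.

{\em Rounds with $P_r>4\sigma$.} Since $P_r\le\sum_jp_j$, such rounds exist only if $\sigma=1+\log\kappa$, and then $e^{-P_r/4}\le1/\kappa$. As $\lambda_r\ge P_r>4$ and $\epsilon\le1/4$, we have $\omega_r\le c\epsilon P_re^{P_r/2}e^{-\lambda_r}$. By Cauchy--Schwarz,
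\[
(a\cdot x_r)^2\le2P_r\sum_{j\in\V}x_{rj}\frac{a_j^2}{p_j}+2x_{rk}a_k^2 .
\]
Also $e^{-\lambda_r}\le e^{-P_r}$, and $e^{-\lambda_r}\le(1-p_j)e^{1-P_r}$ for each active parent $j$. Since $P_r^2e^{-P_r/2}\le c/\kappa$, these bounds give
\[
\omega_r(a\cdot x_r)^2\le\frac{c\epsilon}\kappa\Big(\sum_{j\in\V}x_{rj}\frac{1-p_j}{p_j}a_j^2+x_{rk}a_k^2\Big).
\]
Sum over $r$, using $n_j\le2\kappa mq_j$ for $j\in\V$, $n_k\le2\tau^2$, and (\ref{eq:H}). These rounds contribute at most $c\epsilon\|a\|^2$.

Together with (\ref{eq:H0}), this proves (\ref{eq:hess}) for $a=b$. The general case follows because $\hH(\Delta)-M$ is symmetric.
\end{proof}

By (\ref{eq:small}) we may assume $3\epsilon_0\le\epsilon_1/2$. Taking $\epsilon=\epsilon_1$ in (\ref{eq:hess}) shows that on $\mE$, for all $\Delta\in\B(\epsilon_1)$,
\begin{equation}\label{eq:curv}
|a^\top\hH(\Delta)b|\le\tfrac52\|a\|\|b\|,\qquad\text{and}\qquad a^\top\hH(\Delta)a\ge\tfrac12\|a\|^2\ \text{ if }a_k=0 .
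\end{equation}
Define the Newton step $\xi\in\mathbb R^J$ by $\xi_\V:=H^{-1}g_\V$ and $\xi_k:=0$. Then $(g-M\xi)_\V=0$.

\begin{lemma}\label{lem:score}
With probability at least $1-(5d+7)e^{-\Lambda}$, the event $\mE$ holds together with
\[
\text{(a) }\ \xi\in\B(3\epsilon_0),\qquad\text{(b) }\ |(g-M\xi)_k|\le5\tau\sqrt\Lambda,\qquad\text{(c) }\ \|\xi\|\le8R .
\]
\end{lemma}
\begin{proof}
Fix a deterministic $\Delta\in\B(\epsilon_1)$, and order the rounds by cascade and then by time. The quantity $e^{f(\Delta)-f(0)}$ is a finite product of likelihood ratios of Bernoulli laws, each of which has conditional mean one given the past. So its mean is one, and $\Prob[f(\Delta)-f(0)>t]\le e^{-t}$. On $\mE$, Taylor's theorem and (\ref{eq:curv}) give $f(\Delta)-f(0)\ge g\cdot\Delta-2\|\Delta\|^2$. Hence
\begin{equation}\label{eq:LR}
\Prob\big[\mE,\ g\cdot\Delta>t+2\|\Delta\|^2\big]\le e^{-t}.
\end{equation}
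For a deterministic $a\ne0$, the vectors $\Delta=\pm\sqrt\Lambda\,a/\|a\|$ lie in $\B(\epsilon_0)$ by (\ref{eq:norm}). Taking $t=\Lambda$ gives
\begin{equation}\label{eq:linear}
\Prob\big[\mE,\ |g\cdot a|>3\sqrt\Lambda\,\|a\|\big]\le2e^{-\Lambda}.
\end{equation}

(a) For $j\in\V$ we have $\xi_j=g\cdot a$, where $a_\V$ is the $j$th column of $H^{-1}$ and $a_k=0$. By (\ref{eq:H}), $\|a\|^2=(H^{-1})_{jj}\le p_j^2/N$. Apply (\ref{eq:linear}) for each $j$.

(b) We have $(g-M\xi)_k=g\cdot a$, where $a_\V=-H^{-1}M_{\V k}$ and $a_k=1$. Since $M\succeq0$, we have $M_{k\V}H^{-1}M_{\V k}\le M_{kk}$, and so $\|a\|^2\le2\tau^2$. Apply (\ref{eq:linear}) again.

(c) Let $\Sigma:=\{\Delta\in\B(\epsilon_1):\Delta_k=0,\ \|\Delta\|=R\}$, and let $\Sigma'$ be a maximal $R/2$-separated subset of it. Comparing volumes gives $|\Sigma'|\le5^d$. Apply (\ref{eq:LR}) with $t=2R^2\ge d\log5+\Lambda$. On $\mE$, except with probability $e^{-\Lambda}$, we get $g\cdot\Delta\le4R^2$ for all $\Delta\in\Sigma'$.

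Suppose that this bound and (a) hold, and that $\|\xi\|>R$. Then $R\xi/\|\xi\|$ lies in $\Sigma$, so it is within $R/2$ of some $\Delta\in\Sigma'$. Therefore
\[
4R^2\ge g\cdot\Delta=\xi_\V^\top H\Delta_\V\ge R\|\xi\|/2 ,
\]
which gives (c).

The three parts add $(2d+2+1)e^{-\Lambda}$ to the failure probability of $\mE$.
\end{proof}

\begin{lemma}\label{lem:witness}
On the event of Lemma \ref{lem:score}, $\mL$ has a unique maximizer $\widetilde\theta$ among nonnegative vectors supported on $\V$. It satisfies $|\widetilde\theta_j-\theta^*_j|\le p_j/4$ and $\partial_j\mL(\widetilde\theta)=0$ for $j\in\V$, and $\partial_k\mL(\widetilde\theta)<0$.
\end{lemma}
\begin{proof}
Let $\rho:=24C_1\sigma\epsilon_0R$. By (\ref{eq:small}) and $\sigma\le2\sqrt\kappa$, a large enough $C$ ensures
\begin{equation}\label{eq:rho}
3\epsilon_0+\frac{5\rho}{\sqrt N}\le\epsilon_1\qquad\text{and}\qquad5\sqrt\Lambda+14\rho<\frac12\sqrt{\frac N\kappa}.
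\end{equation}
We have $\nabla f(\xi)=g-\int_0^1\hH(s\xi)\xi\,ds$, and the segment from $0$ to $\xi$ lies in $\B(3\epsilon_0)$. So (\ref{eq:hess}) and $\|\xi\|\le8R$ give
\begin{equation}\label{eq:resid}
\big|a\cdot\big(\nabla f(\xi)-(g-M\xi)\big)\big|\le\rho\|a\|\qquad\text{for all }a.
\end{equation}

Consider the ball of vectors $\zeta$ with $\zeta_k=0$ and $\|\zeta\|\le5\rho$. By (\ref{eq:norm}) and (\ref{eq:rho}), $\xi+\zeta\in\B(\epsilon_1)$ throughout this ball. Since $(g-M\xi)_\V=0$, inequalities (\ref{eq:resid}) and (\ref{eq:curv}) give
\[
f(\xi+\zeta)-f(\xi)\le\rho\|\zeta\|-\tfrac14\|\zeta\|^2 .
\]
The right side is negative when $\|\zeta\|=5\rho$. So the maximum over the ball is attained at an interior point $\zeta$, where the partial derivatives in $\V$ vanish.

Put $\widetilde\theta:=\theta^*+\xi+\zeta$. Since $\epsilon_1\le1/4$, we have $|\widetilde\theta_j-\theta_j^*|\le p_j/4$, and hence $\widetilde\theta_j>0$, for $j\in\V$. By concavity, $\widetilde\theta$ maximizes $\mL$ among all nonnegative vectors supported on $\V$. It is the only such maximizer, because (\ref{eq:curv}) gives strict concavity near it.

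Finally, Lemma \ref{lem:score}(b) and (\ref{eq:resid}) give $\partial_kf(\xi)\le(5\sqrt\Lambda+\rho)\tau$. By (\ref{eq:curv}), moving from $\xi$ to $\xi+\zeta$ changes $\partial_kf$ by at most $\frac52\cdot5\rho\,\tau$. Thus, by (\ref{eq:rho}),
\[
\partial_kf(\xi+\zeta)\le(5\sqrt\Lambda+14\rho)\tau<\frac\tau2\sqrt{\frac N\kappa}=\frac m2\sqrt{\frac{q\mu_k}\kappa}\le\frac{mq_k}2\le z_k .
\]
By (\ref{eq:split}), this says that $\partial_k\mL(\widetilde\theta)<0$.
\end{proof}

We now return to all the coordinates in $\mS$. Since $D(5d+7)e^{-\Lambda}\le\delta$, with probability at least $1-\delta$ the conclusion of Lemma \ref{lem:witness} holds for every non-parent $k$. By uniqueness, the point $\widetilde\theta$ is the same for all $k$. For every $\theta\ge0$, concavity gives
\[
\mL(\theta)\le\mL(\widetilde\theta)+\sum_{k\in\mS\setminus\V}\partial_k\mL(\widetilde\theta)\,\theta_k .
\]
All the coefficients in the sum are negative. So $\widetilde\theta$ is a global maximizer, and every global maximizer is supported on $\V$ and therefore equals $\widetilde\theta$. \hfill$\blacksquare$

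\section{First-Step Algorithm}\label{app:first}

\subsection{Proof of Theorem \ref{thm:first}}

If $\V$ is empty, then so is $\U_1$, and $\widehat v=0$. Assume that $\V$ is nonempty.

{\bf Parents:} For $j\in\V$, let $b_j$ count the cascades of $\U_1$ in which $j$ is the only seeded parent. It is binomial, with mean
\[
\bar b_j=m\pin(1-\pin)^{|\V|}p_j\ge m\pin(1-\nu)p\ge(\sqrt A+\sqrt B)^2 .
\]
Chernoff's bound, followed by $\log s\le s-1$ at $s=(\bar b_j/B)^{1/2}$, gives
\[
\Prob[b_j\le B]\le\exp\Big(-\bar b_j+B+B\log\frac{\bar b_j}B\Big)\le\exp\Big(-\big(\bar b_j^{1/2}-B^{1/2}\big)^2\Big)\le e^{-A}.
\]
So with probability at least $1-\delta/2$ we have $b_j>B$ for all $j\in\V$.

Condition on the seed indicators of $\V\cup\{i\}$ and on the coins of the edges into $i$. These determine $\U_1$ and the counts $b_j$; assume that all $b_j>B$. Let $\widetilde v$ maximize $\Phi$ among nonnegative vectors supported on $\V$. It exists because $\Phi\to-\infty$ at infinity, and it can be chosen as a function of the conditioned variables.

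Since $b_j>0$, we have $\widetilde v_j>0$ for all $j\in\V$. With $c_u:=1/(\widetilde v\cdot x_u)$, the stationarity conditions read
\begin{equation}\label{eq:KKT}
\sum_{u\in\U_1}c_ux_{uj}=1\qquad\text{for all }j\in\V.
\end{equation}
Keeping only the cascades counted by $b_j$ shows that $\widetilde v_j\ge b_j>B$. Every $u\in\U_1$ has a seeded parent. This gives the first bound below, and summing (\ref{eq:KKT}) over $j$ gives the second:
\[
c_u\le\frac1B,\qquad\sum_{u\in\U_1}c_u\le d .
\]

{\bf Non-parents:} For $k\in\mS\setminus\V$ we have $\partial_k\Phi(\widetilde v)=\sum_{u\in\U_1}c_ux_{uk}-1$. Under our conditioning the $x_{uk}$ are still independent Bernoulli$(\pin)$ variables. For $s>0$, convexity gives $e^{sc_u}-1\le Bc_u(e^{s/B}-1)$. Hence
\[
\Prob[\partial_k\Phi(\widetilde v)\ge0]\le\exp\Big(-s+\pin\sum_{u\in\U_1}(e^{sc_u}-1)\Big)\le\exp\big(-s+\nu B(e^{s/B}-1)\big).
\]
At $s=B\log(1/\nu)$ the right side equals $\delta/(2D)$.

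So with overall probability at least $1-\delta$, we also have $\partial_k\Phi(\widetilde v)<0$ for every non-parent $k$. By concavity and (\ref{eq:KKT}),
\[
\Phi(v)\le\Phi(\widetilde v)+\sum_{k\in\mS\setminus\V}\partial_k\Phi(\widetilde v)\,v_k\qquad\text{for all }v\ge0 .
\]
Every maximizer therefore vanishes outside $\V$. It is then positive at each $j\in\V$, since otherwise $b_j>0$ would make $\Phi$ equal to $-\infty$. \hfill$\blacksquare$

\section{Lower Bounds}\label{app:MLlower}

\subsection{Proof of Theorem \ref{thm:MLlower}}

Let $\alpha_0:=1/12000$ and $\gamma:=2000\alpha\le1/6$.

{\bf The network:} Take a directed path of $\lceil1/\alpha\rceil$ nodes ending at a node $h$, with all edge probabilities equal to $1-2\alpha$. Add the edges $h\to j$, $h\to k$ and $j\to i$, with probabilities $1-2\alpha$, $1/2$ and $p$ respectively. This network has correlation decay $\alpha$.

Let $\beta:=\Prob[T_h<\infty]$. Node $h$ is infected if the path contains a seed and all its coins succeed. Together with the union bound in Lemma \ref{lem:kappa}(a), this gives
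\[
\frac\pin{32\alpha}\le(1-e^{-\pin/\alpha})(1-2\alpha)^{1/\alpha}\le\beta\le\frac\pin\alpha .
\]
Let $a_1$, $a_2$ and $a_3$ be the probabilities that a cascade has a round whose set of active candidates is $\{j\}$, $\{j,k\}$ and $\{k\}$ respectively. Considering the cascades in which none of $i,j,k$ is a seed, we get
\[
\min\{a_1,a_2\}\ge(1-\pin)^3\beta\,\frac{1-2\alpha}2\ge\frac\pin{320\alpha}.
\]
Also $a_2\le\pin/\alpha$. A round of the third type requires either that $j$ or $k$ is a seed, or that $h$ is infected and the coin of $h\to j$ fails. So
\begin{equation}\label{eq:a3}
a_3\le2\pin+2\alpha\beta\le4\pin<\gamma\min\{a_1,a_2\}.
\end{equation}

{\bf The likelihood:} Let $m_1,m_2,m_3$ count the observed rounds of the three types. Let $Y_1,Y_2$ count the infections of $i$ in rounds of the first two types. With $s:=\theta_j+\theta_k$,
\[
\mL=Y_1\log(1-e^{-\theta_j})-(m_1-m_3-Y_1)\theta_j+Y_2\log(1-e^{-s})-(m_2+m_3-Y_2)s .
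\]
Put $\pi_1:=Y_1/(m_1-m_3)$ and $\pi_2:=Y_2/(m_2+m_3)$. If $0<\pi_1<\pi_2<1$, the unique maximizer is given by $1-e^{-\theta_j}=\pi_1$ and $1-e^{-s}=\pi_2$. In that case $\widehat\theta_k\ge\pi_2-\pi_1$.

{\bf Change of measure:} Let $\mathbb Q$ be the law of the data when the infection probability in rounds of type $\{j,k\}$ is raised from $p$ to $p':=(1+6\gamma)p\le1/2$. Since $i$ has no children, $a_1$ and $a_2$ are unchanged, and (\ref{eq:a3}) still holds. Note that $1/(1-\gamma)<1+2\gamma$ and $(1+6\gamma)/(1+\gamma)>1+4\gamma$. By the law of large numbers, with $\mathbb Q$-probability tending to $1$,
\[
0<\pi_1\le(1+2\gamma)p\qquad\text{and}\qquad(1+4\gamma)p\le\pi_2<1 .
\]
Call this event $W$. On $W$ we have $\widehat\theta_k\ge2\gamma p>\alpha p$.

The relative entropy of $\mathbb Q$ with respect to $\Prob$ is
\[
m\,a_2\kl(p'\|p)\le m\,\frac\pin\alpha\cdot\frac{(p'-p)^2}{p(1-p)}\le c\,\alpha\,\pin\,p\,m
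\]
for a universal constant $c$. By the data processing inequality, it is at least $\mathbb Q[W]\log(1/\Prob[W])-\log2$. For large $m$ we have $\mathbb Q[W]\ge1/2$, and therefore
\[
\Prob[W]\ge\tfrac14\exp(-2c\,\alpha\,\pin\,p\,m).
\]
For large $m$ this is at least $\exp(-3c\,\alpha\,\pin\,p\,m)$. \hfill$\blacksquare$

\end{document}
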